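# On the Acceleration Threshold of the Faster Alternating Least-Squares for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which momentum parameters accelerate the faster alternating least-squares (FALS) solver for $k$-CCA, whose rate was left open by Xu and Li (2021). Throughout, the least-squares subproblems are solved exactly. Let $\sigma_k$ be the $k$-th canonical correlation and $\rho$ the relative gap below it. For every $k$, we prove that a fixed momentum $\beta\in(0,\sigma_k)$ can give the worst-case complexity $O(\rho^{-1/2}\log(1/\epsilon))$ only if $1-3\beta/\sigma_k=\Theta(\sqrt\rho)$. The customary choice, a quarter of a squared correlation, needs $\Omega(\rho^{-1}\log(1/\epsilon))$ iterations in the worst case. So does the practical version of Xu and Li's accALS.

Conversely, FALS is accelerated inside this window. We prove this locally for every $k$. For $k=1$ we prove it globally, provided the second view is initialized by its least-squares fit to the first. The global proof rests on a potential function that decreases along the nonlinear iteration.

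## 1 Introduction

Canonical correlation analysis (CCA) extracts the directions along which two views of the same samples agree most. Given positive definite auto-covariance matrices $C_{xx},C_{yy}$ and a cross-covariance matrix $C_{xy}$, the $k$-CCA problem is

$$\max_{\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k}\operatorname{tr}(\Phi^\top C_{xy}\Psi).$$

Its solution is determined by the top-$k$ singular subspaces of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. Write $1\ge\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $C$, and $\rho=1-\sigma_{k+1}/\sigma_k$ for the relative gap. Alternating least-squares (ALS) regresses each view on the other in turn and converges in $\tilde O(1/\rho)$ iterations.

Xu and Li (2019) added momentum to ALS. The resulting FALS performs well, but its only guarantee is local and unaccelerated. Xu and Li (2021) found a direct analysis difficult and designed a different method, accALS, with a proven $\tilde O(1/\sqrt\rho)$ rate. They evaluated a practical version of accALS and explained its speed by that rate.

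The analyzed and the evaluated algorithms differ in an important way. The analyzed one rescales its momentum term by the latest normalization factor, which makes it a linear recurrence. FALS and practical accALS omit the rescaling. We ask how far the square-root rate extends to these nonlinear iterations. The answer depends on

$$\gamma=1-3\beta/\sigma_k .$$

With exact least-squares solves, we prove the following.

- **Lower bounds, every $k$.** For $\rho\le\gamma\le1/4$, FALS needs $\Omega(1/\gamma+\gamma/\rho)$ iterations per digit of accuracy in the worst case. For all other $\beta\in(0,\sigma_k)$ it needs $\Omega(1/\rho)$. Practical accALS also needs $\Omega(1/\rho)$.
- **A matching global bound, $k=1$.** For $0<\gamma\le1/4$, FALS needs only $O(1/\gamma+\gamma/\rho)$ iterations per digit. This holds from any initial angle below $\pi/2$, if the second view starts at its least-squares fit.
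- **A matching local bound, every $k$.** The same rate holds asymptotically from starts near the solution.

Section 2 reviews earlier work. Section 3 analyzes FALS, Section 4 treats practical parameter rules, and Section 5 concludes. The supplementary material contains the proofs of three lemmas.

## 2 Related Work

Ge et al. (2016) and Wang et al. (2016) analyzed ALS without acceleration. Shift-and-invert methods reach the square-root dependence on the gap (Wang et al., 2016; Allen-Zhu and Li, 2017), which is optimal for PCA with matrix-vector queries (Simchowitz et al., 2018). That general lower bound does not say whether a given iteration attains it.

The momentum methods closest to ours descend from De Sa et al. (2018). In whitened coordinates, the version analyzed by Xu and Li (2021) is

$$\Phi_{t+1}R_{t+1}=CC^\top\Phi_t-\beta\Phi_{t-1}R_t^{-1}. \tag{1}$$

The factor $R_t^{-1}$ makes the unnormalized iterates Chebyshev polynomials of $CC^\top$ applied to $\Phi_0$. De Sa et al. point out that orthonormalizing without such a correction changes the convergence behavior. Mai and Johansson (2019) studied the rescaled recurrence with errors. The sharpest analysis we know is by Aguié et al. (2026), whose accelerated bound for (1) requires $2\sqrt\beta\in[\sigma_{k+1}^2,\sigma_k^2)$. Rabbani et al. (2021) and Austin et al. (2024) choose the momentum adaptively. None of these analyses covers FALS. For Riemannian momentum, another nonlinear approach, Alimisis et al. (2024) prove acceleration from a neighborhood of the solution that shrinks with the gap.

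Our potential function was suggested by Uhlenbeck's integrals for the Neumann system on the sphere, in the discrete form of Moser and Veselov (1991). Those quantities are conserved by an undamped second-order iteration. FALS is a damped third-order iteration, and we construct a monotone quantity for it.

## 3 Algorithm and Analysis

### 3.1 Algorithm

We replace $\Phi_t$ by $C_{xx}^{1/2}\Phi_t$ and $\Psi_t$ by $C_{yy}^{1/2}\Psi_t$, so that all angles are Euclidean. Let $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$. With exact solves, the FALS equations in Section 3.1 of Xu and Li (2021) become

$$\Phi_{t+1}=\operatorname{pol}(C\Psi_t-\beta\Phi_{t-1}),\qquad \Psi_{t+1}=\operatorname{pol}(C^\top\Phi_{t+1}-\beta\Psi_t). \tag{2}$$

We take $\Phi_{-1}=0$, and $\Phi_0,\Psi_0$ have orthonormal columns. FALS *starts from rest* if

$$\Psi_0=\operatorname{pol}(C^\top\Phi_0).$$

This costs one least-squares solve, and every pair produced by plain ALS satisfies it.

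### 3.2 Analysis

**Notions and notations.** Let $\theta(\Phi)$ and $\theta(\Psi)$ be the largest principal angles to the top-$k$ left and right singular subspaces of $C$. Put $\theta_t=\max\{\theta(\Phi_t),\theta(\Psi_t)\}$. For a start from rest, $\theta_0=\theta(\Phi_0)$. We assume $\rho>0$, and constants in $O(\cdot)$ are absolute.

All lower bounds use the $(k+1)\times(k+1)$ instance

$$C_{xx}=C_{yy}=I,\qquad C_{xy}=\sigma(I-\rho\,ee^\top),\qquad 0<\sigma\le1,\quad 0<\rho<1, \tag{3}$$

where $e$ is the last coordinate vector. The joint covariance matrix is positive semidefinite, so $2k+2$ samples realize it.

**Theorem 3.1 (lower bounds).** *Run (2) on instance (3), with any $k\ge1$.*

*(a) Let $0<\gamma\le1$ and $\rho\le\gamma^2/336$. Allow each update to choose its own momentum in $[0,(1-\gamma)\sigma/3]$, by any rule. Then for every start and every $t$,*

$$\sin\theta_t\ge\Big(1-\frac{28\rho}{\gamma}\Big)^t\Big(\sin\theta(\Psi_0)-\frac5\gamma\|\Phi_0-\Psi_0\|_F\Big).$$

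*For a start from rest, the last factor is at least $\frac12\sin\theta_0$.*

*(b) Fix $\beta\in(0,\sigma)$ and let $\gamma=1-3\beta/\sigma$. Let $E_t=\limsup_{\theta_0\to0}\sin\theta_t/\sin\theta_0$, taken over starts from rest. Then*

$$\limsup_{t\to\infty}E_t^{1/t}\ge1-\rho-\tfrac32\max\{\gamma,0\}.$$

**Proof.** Scaling $C$ and $\beta$ together leaves (2) unchanged, so take $\sigma=1$.

*(a)* We first prove a perturbation bound for the polar factor, of a standard kind (cf. Li, 1995). Let $A,B$ have orthonormal columns, let $\beta+\rho<1$, and put $Z=\operatorname{pol}(CA-\beta B)$. Then

$$(1-\beta-\rho)\|Z-A\|_F\le\beta\|A-B\|_F+\rho\|e^\top A\|. \tag{4}$$

Indeed, $CA-\beta B=ZR$ with $R\succeq(1-\beta-\rho)I$, and

$$ZR-(1-\beta)A=\beta(A-B)-\rho\,ee^\top A.$$

Take the inner product with $Z-A$. The identities $\langle ZR,Z-A\rangle=\frac12\operatorname{tr}\big(R(Z-A)^\top(Z-A)\big)$ and $-\langle A,Z-A\rangle=\frac12\|Z-A\|_F^2$ give (4).

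Now set

$$S_t=\|e^\top\Psi_t\|=\sin\theta(\Psi_t),\qquad A_t=\|\Psi_t-\Phi_{t-1}\|_F,\qquad B_t=\|\Psi_t-\Phi_t\|_F.$$

The first update has no momentum, so we define $A_0=0$. Let $\lambda=\frac12(1-\gamma/2)$. Every momentum used satisfies $\beta+\rho\le\frac23\lambda\le\frac13$. Applying (4) to the two updates, with $\|e^\top\Phi_{t+1}\|\le S_t+\|\Phi_{t+1}-\Psi_t\|_F$, gives

$$\|\Phi_{t+1}-\Psi_t\|_F\le\lambda A_t+\tfrac32\rho S_t,\qquad B_{t+1}\le\tfrac12\lambda A_t+\tfrac94\rho S_t.$$

Hence $\|\Psi_{t+1}-\Psi_t\|_F\le\frac32\lambda A_t+\frac{15}4\rho S_t$. Also $A_{t+1}\le\|\Psi_{t+1}-\Psi_t\|_F+B_t$. For $v_t=A_t+(1+\gamma/2)B_t$, these bounds imply

$$v_{t+1}\le(1-\gamma/3)v_t+8\rho S_t,\qquad S_{t+1}\ge(1-4\rho)S_t-\tfrac34v_t.$$

Therefore $\Gamma_t=S_t-3v_t/\gamma$ satisfies

$$\Gamma_{t+1}\ge\Big(1-\frac{28\rho}\gamma\Big)\Gamma_t+\Big(\frac14-\frac{84\rho}{\gamma^2}\Big)v_t\ge\Big(1-\frac{28\rho}\gamma\Big)\Gamma_t.$$

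The claim follows from $\sin\theta_t\ge\Gamma_t$ and $\Gamma_0\ge S_0-5B_0/\gamma$. From rest, (4) gives $B_0\le\frac32\rho\sin\theta_0$, and $S_0\ge\sin\theta_0-B_0$. This proves the last assertion of (a).

*(b)* Let the first $k-1$ columns of $\Phi_0$ be $e_1,\dots,e_{k-1}$, and let the last be $\cos\theta_0\,e_k+\sin\theta_0\,e$. Only the last column moves. Let $\xi_t$ and $\eta_t$ be the derivatives at $\theta_0=0$ of its $e$-coordinate in $\Phi_t$ and $\Psi_t$, so that $E_t\ge|\eta_t|$.

With $r=1-\beta$ and $\mu=1-\rho$, we have $\xi_0=1$, $\eta_0=\mu$, $\xi_1=\mu^2$, and for $t\ge1$,

$$r\eta_t=\mu\xi_t-\beta\eta_{t-1},\qquad r\xi_{t+1}=\mu\eta_t-\beta\xi_{t-1}.$$

Thus $\sum_t\eta_t\zeta^t=\mu N(\zeta)/D(\zeta)$, where

$$N=r^2-\beta\mu^2\zeta-\beta^2\zeta^2,\qquad D=(r+\beta\zeta)(r+\beta\zeta^2)-\mu^2\zeta.$$

These polynomials have no common zero. To see this, note that

$$N-\beta D=(r+\beta\zeta)(r^2-\beta\zeta-\beta^2\zeta^2).$$

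At a zero of the first factor, $D=-\mu^2\zeta\ne0$. At a zero of the second, $N=\beta(1-\mu^2)\zeta\ne0$.

So, with $\chi=r/\beta$, the quantity $\limsup|\eta_t|^{1/t}$ is the largest modulus of a root of

$$(\chi z^2+1)(\chi z+1)=\mu^2(\chi+1)^2z^2. \tag{5}$$

The roots have product $-1/\chi^2$, which settles the case $\chi\le1$.

For $\chi>1$, the function $(\chi R^2+1)(1-\chi R)$ decreases from $1$ to $0$ on $[0,1/\chi]$. Hence (5) has a root $-R_\mu$ with $R_1\le R_\mu<1/\chi$. Comparing the values of this function at $R_\mu$ and $R_1$ gives $\mu R_\mu\le R_1$.

At $\mu=1$, equation (5) factors as

$$(z-1)\big(\chi^2z^2-(\chi+1)z-1\big)=0. \tag{6}$$

It follows that $R_1\le1/4$ for $\chi\ge2$, and $R_1\le\chi^{-2}$ for $\chi\le2$. The other two roots of (5) therefore have product at least $\mu\min\{1,4/\chi^2\}$. Since $2/\chi=1-3\gamma/(2+\gamma)$, one of them has the claimed modulus. □

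The next theorem shows that these bounds are attained, from any initial angle, when $k=1$.

**Theorem 3.2 (global rate).** *Let $k=1$ and $\gamma=1-3\beta/\sigma_1\in(0,1/4]$. Start (2) from rest with $\theta_0<\pi/2$. Then all iterates are well defined and $\theta_t\le\theta_0$. For $0<\epsilon\le1$, we have $\sin\theta_t\le\epsilon$ for all $t\ge T$, where*

$$T=O\Big(\Big(\frac1\gamma+\frac\gamma\rho\Big)\log\Big(2+\frac{\tan\theta_0}\epsilon\Big)\Big).$$

*In particular, $\gamma=\Theta(\sqrt\rho)$ gives $T=O(\rho^{-1/2}\log(2+\tan\theta_0/\epsilon))$.*

**Proof.** Scale so that $\sigma_1=1$, and write $x_t,y_t$ for the unit vectors $\Phi_t,\Psi_t$. With normalizers $s_t$ and $r_{t+1}$, the iteration reads

$$s_ty_t=C^\top x_t-\beta y_{t-1},\qquad r_{t+1}x_{t+1}=Cy_t-\beta x_{t-1}\qquad(t\ge1). \tag{7}$$

Let $(\bar u,\bar v)$ be the top singular pair, signed so that $\bar u^\top x_0>0$. Define

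$$a_t=\bar u^\top x_t,\qquad b_t=\bar v^\top y_t,\qquad u_t=x_t/a_t,\qquad w_t=y_t/b_t,$$

$$m_t=b_{t-1}/a_t,\qquad n_t=a_t/b_t,\qquad d_t=b_{t-1}(w_t-w_{t-1}).$$

The departures of the two updates from plain ALS are

$$q_t=a_t(w_t-C^\top u_t),\qquad p_{t+1}=b_t(u_{t+1}-Cw_t).$$

We measure them with $\|z\|_*^2=z^\top(I-CC^\top)^\dagger z$ in the first view and $\|z\|_*^2=z^\top(I-C^\top C)^\dagger z$ in the second. The potential is

$$H_t=-\log\big(a_t^2(1-J_t)\big),\qquad J_t=\|q_t\|_*^2+\|p_{t+1}\|_*^2.$$

A start from rest has $J_0=0$, so $H_0=\log(1+\tan^2\theta_0)$. The main step is that $H_t$ decreases.

**Lemma 3.3.** *The iterates are well defined, with $a_t,b_t>0$, $J_t<1$, and $m_{t+1}^2,n_t^2\le1+J_t$. For $t\ge1$, we have $q_t=\beta d_t$ and*

$$H_{t-1}-H_t\ge(m_t-1)^2+(n_{t-1}-1)^2+\gamma J_t+\tfrac1{72}\|d_t\|^2.$$

In particular $b_t^2\ge a_t^2/(1+J_t)$, so

$$\min\{a_t^2,b_t^2\}\ge e^{-H_t},\qquad \sin^2\theta_t\le H_t,\qquad J_t\le H_t. \tag{8}$$

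This gives $\theta_t\le\theta_0$. The next lemma bounds the total deviation of the normalizers from $1-\beta$. The one after it uses that bound to bring in the gap.

**Lemma 3.4.** *For every $t_0\ge0$, $\ \sum_{t\ge t_0+3}\big(|s_t+\beta-1|+|r_{t+1}+\beta-1|\big)=O(H_{t_0})$.*

**Lemma 3.5.** *Let $\tau=1/\gamma+\gamma/\rho$. For every $t_0\ge0$, $\ \sum_{t\ge t_0}(1-b_t^2)=O(\tau H_{t_0})$.*

Since $a_t^2=b_{t-1}^2/m_t^2\ge b_{t-1}^2(1-J_{t-1})$, we have

$$\tfrac12\min\{1,H_t\}\le1-e^{-H_t}\le(1-b_{t-1}^2)+J_{t-1}+J_t.$$

Sum over $t>t_0$ and apply Lemmas 3.3 and 3.5. Because $H_t$ is nonincreasing, there is an absolute constant $K$ such that

$$\min\{1,H_{t_0+N}\}\le K\tau H_{t_0}/N\qquad\text{for all }t_0\ge0,\ N\ge1.$$

Thus $H_t<1$ once $t>K\tau H_0$. After that, $H_t$ halves every $\lceil2K\tau\rceil$ iterations. The bounds (8) and $H_0\le\tan^2\theta_0$ complete the proof. □

For larger blocks we obtain the same rate near the solution.

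**Theorem 3.6 (local rate).** *Let $k\ge1$, $0<\beta<\sigma_k/3$ and $\gamma=1-3\beta/\sigma_k$. Every start from rest with $\theta_0$ sufficiently small, depending on $C$ and $\beta$, satisfies*

$$\limsup_{t\to\infty}(\sin\theta_t)^{1/t}\le1-\min\{\gamma/3,\ \rho/\gamma\}.$$

**Proof.** Let $U,V$ hold the top-$k$ singular vectors. The map on triples $(\Phi_{t-1},\Phi_t,\Psi_t)$ is smooth near its fixed point $(U,U,V)$. It commutes with right multiplication by $k\times k$ orthogonal matrices, so it descends to the quotient manifold. A start from rest with small $\theta_0$ is close to this fixed point in the quotient.

We use Ostrowski's theorem (Ortega and Rheinboldt, 1970, Section 10.1). If the derivative at a fixed point has spectral radius $q<1$, then nearby orbits converge to it with $\limsup\operatorname{dist}^{1/t}\le q$.

Linearize (2) in the singular bases, setting absent singular values to zero. Entry $(j,i)$ with $i\le k<j$ decouples as

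$$(\sigma_i-\beta)\xi_{t+1}=\sigma_j\eta_t-\beta\xi_{t-1},\qquad(\sigma_i-\beta)\eta_{t+1}=\sigma_j\xi_{t+1}-\beta\eta_t.$$

Its multipliers solve (5) with $\mu=\sigma_j/\sigma_i$ and $\chi=\sigma_i/\beta-1$.

The top $k\times k$ blocks of the perturbations are skew, while the normalizers are symmetric. Subtracting entry $(i,j)$ from entry $(j,i)$ therefore gives the same system, with both $\sigma_i$ and $\sigma_j$ replaced by their mean. Its multipliers solve (6). The $k(k-1)/2$ roots equal to $1$ correspond to the group action and disappear in the quotient.

In every case $\chi>2$ and $(\chi+2)/\chi^2\le2/\chi\le1-\gamma$. There are four kinds of remaining roots.

- The other roots of (6) satisfy $\chi^2|z|^2\le(\chi+1)|z|+1$. Hence $|z|<1$, and then $|z|^2\le1-\gamma$.
- A negative root of (5) has $|z|\le1/\chi<1/2$.
- Write (5) as $F(z)=\mu^2(\chi+1)^2$, where $F(z)=\chi^2z+\chi+\chi/z+1/z^2$. For a nonreal root, $\operatorname{Im}F(z)=0$ gives $\chi^2|z|^3\le\chi|z|+2$. Hence $|z|<1$, and then $|z|^3\le1-\gamma$.
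- On $(0,\infty)$, $F$ is convex, with $F(1)=(\chi+1)^2$ and $F'(1)=(\chi+1)(\chi-2)$. So a positive root with $j>k$ satisfies
$$1-z\ge\frac{(1-\mu^2)(\chi+1)}{\chi-2}\ge\frac{\sigma_i-\sigma_{k+1}}{\sigma_i-3\beta}\ge\min\{1,\rho/\gamma\}.$$

These bounds give the stated spectral radius. □

**Remark 1.** Suppose a guarantee of the form $T=A\log(2+\tan\theta_0/\epsilon)$ holds for starts from rest. For small $\rho$, Theorem 3.1 forces $A=\Omega(1/\gamma+\gamma/\rho)$ when $\rho\le\gamma\le1/4$, and $A=\Omega(1/\rho)$ for all other $\beta\in(0,\sigma_k)$. Thus Theorem 3.2 is tight for $\gamma\ge\rho$, and $A=O(\rho^{-1/2})$ requires $\gamma=\Theta(\sqrt\rho)$.

**Remark 2.** Omitting the rescaling has a benefit. The accelerated guarantee for (1) confines $\beta$ to an interval of relative width $O(\rho)$. The window for FALS has relative width $\Theta(\sqrt\rho)$. Section 4 exploits this.

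**Table 1:** Iterations up to logarithmic factors. The new bounds assume exact solves.

| Method | Momentum | Iterations | Scope |
|---|---|---|---|
| FALS (Xu and Li, 2019) | as in their theorem | $O(1/\rho)$ | local |
| accALS (Xu and Li, 2021) | $\sigma_{k+1}^4/4$, rescaled | $O(1/\sqrt\rho)$ | global |
| FALS (Theorem 3.1) | at most $\sigma_1^2/4$ | $\Omega(1/\rho)$ | worst case, every $k$ |
| Practical accALS (Theorem 4.1) | its adaptive rule | $\Omega(1/\rho)$ | worst case, every $k$ |
| FALS (Theorems 3.2, 3.6) | $(1-\Theta(\sqrt\rho))\sigma_k/3$ | $\Theta(1/\sqrt\rho)$ | from rest; global for $k=1$, local for $k\ge2$ |

## 4 Practical Implementation

The practical rule in Section 4 of Xu and Li (2021) takes $\beta=\hat\sigma^2/4$, where $\hat\sigma$ is a current correlation estimate. Consider FALS with any rule of this form in which $|\hat\sigma|\le\sigma_1$.

On instance (3) we have $\beta\le\sigma^2/4\le\sigma/4$, so for small $\rho$, Theorem 3.1(a) applies with $\gamma=1/4$. FALS then needs $\Omega(\rho^{-1}\log(1/\epsilon))$ iterations from any start from rest at a fixed positive angle. For independent Gaussian starts, the last factor in that theorem exceeds $1/4$ with a positive probability depending only on $k$. The same lower bound holds with at least that probability.

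For practical accALS, no condition on the start is needed.

**Theorem 4.1.** *Run Algorithm 2 of Xu and Li (2021), with exact solves, on instance (3) with $\rho\le1/100$. For every $k$, every start and every $t$,*

$$\sin\theta(\Psi_t)\ge(1-18\rho)^t\sin\theta(\Psi_0).$$

**Proof.** Put $M=C^\top C$ and $\hat\Psi_t=M\Psi_t$. The four coupled solves of that algorithm give, with $\Psi_{-1}=0$,

$$\Psi_{t+1}=\operatorname{pol}(M^2\Psi_t-\beta_t\Psi_{t-1}),\qquad\beta_t=\tfrac14\min_j\big(\hat\Psi_t^\dagger M\hat\Psi_t\big)_{jj}^2.$$

The condition number of $\hat\Psi_t$ is at most $(1-\rho)^{-2}$, so $\beta_t/\sigma^4\le\frac14(1-\rho)^{-4}$. Moreover $M^2/\sigma^4=I-\rho'ee^\top$ with $\rho'\le4\rho$. Hence $\beta_t/\sigma^4+\rho'\le1/3$.

Let $S_t=\sin\theta(\Psi_t)$ and $v_t=\|\Psi_t-\Psi_{t-1}\|_F$, with $v_0=0$. By (4), $v_{t+1}\le\frac12v_t+6\rho S_t$. Consequently,

$$S_{t+1}-2v_{t+1}\ge S_t-3v_{t+1}\ge(1-18\rho)(S_t-2v_t).$$

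Induction gives the claim. □

Theorem 4.1 does not conflict with Theorem 3.1 of Xu and Li (2021), which concerns the rescaled recurrence (1). It shows that their bound cannot be extended to the version they evaluated.

Estimating the momentum from the current correlation does work, once $\hat\sigma^2/4$ is replaced by a number slightly below $\hat\sigma/3$.

**Corollary 4.2.** *Let $k=1$, and suppose we know bounds $0<\hat\rho\le\min\{\rho,1/64\}$ and $0<c_0\le\cos\theta(\Phi_0)$. With exact solves, run $N=\lceil\hat\rho^{-1/2}\log(2/c_0)\rceil$ iterations of plain ALS from $\Phi_0$, and let $\hat\sigma$ be the last normalizer. Then start FALS from rest with*

$$\beta=(1-\sqrt{\hat\rho})\,\hat\sigma/3.$$

*This reaches $\sin\theta_t\le\epsilon$ in $O\big(\hat\rho^{-1/2}\log(2/(c_0\epsilon))\big)$ iterations in total.*

**Proof.** The $2N$ normalizers of plain ALS are at most $\sigma_1$. They are nondecreasing, since $\|Cy\|\ge x^\top Cy=\|C^\top x\|$ when $y=\operatorname{pol}(C^\top x)$. Their product is at least $\sigma_1^{2N}c_0$. Hence $\hat\sigma\ge\sigma_1c_0^{1/(2N)}\ge(1-\sqrt{\hat\rho})\sigma_1$, and so $\gamma\in[\sqrt{\hat\rho},2\sqrt{\hat\rho}]$. Plain ALS does not increase the angle, and Theorem 3.2 applies. □

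## 5 Conclusion

With exact solves, the acceleration threshold of FALS is $\beta=\sigma_k/3$. Among fixed parameters in $(0,\sigma_k)$, only those at relative distance $\Theta(\sqrt\rho)$ below the threshold give the square-root rate. They give it locally for every $k$, and globally from rest for $k=1$. The quarter-square rule misses this window, and practical accALS is likewise unaccelerated in the worst case. We have not proved an accelerated global bound for $k\ge2$, for independently initialized views, or for inexact solves.

## Supplementary Material

We keep the notation from the proof of Theorem 3.2. In particular, $\sigma_1=1$ and $1/4\le\beta<1/3$.

### A Proof of Lemma 3.3

Expanding in the singular bases gives two identities:

$$\|Cz\|_*^2=\|z\|_*^2-\|z\|^2\qquad\text{if }\bar v^\top z=0, \tag{9}$$

$$\|u-Cw\|_*^2+\|w\|^2=\|w-C^\top u\|_*^2+\|u\|^2\qquad\text{if }\bar u^\top u=\bar v^\top w. \tag{10}$$

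We also need a scalar inequality.

**Lemma A.1.** *Let $P,n,f,h\ge0$, let $0\le m<3$, and put $z=2m/(3-m)$. If $3f\le P+n(3h+zf)$, then*

$$(3-m^2-n^2)(f^2+h^2)\le P^2+(3-m)^2h^2.$$

**Proof.** By homogeneity in $(P,f,h)$, assume $f^2+h^2=1$. Put $X=3h+zf$. Direct expansion shows

$$3f^2(2+z^2)-2(1-2h^2)(1+X^2)=(fz-2h)^2+4(1-3h^2-fhz)^2\ge0.$$

Together with Cauchy–Schwarz, this gives

$$P^2+n^2\ge\frac{9f^2}{1+X^2}\ge\frac{6(1-2h^2)}{2+z^2}.$$

Since $m=3z/(2+z)$ and $(2+z)^2\le3(2+z^2)$, we also have

$$m^2+(3-m)^2h^2=\frac{9(z^2+4h^2)}{(2+z)^2}\ge\frac{3(z^2+4h^2)}{2+z^2}.$$

The two lower bounds sum to $3$. □

We prove Lemma 3.3 by induction. A start from rest has $a_0,b_0,a_1>0$ and $J_0=0$. Fix $t\ge1$. Assume that $x_t$, $y_{t-1}$ and their predecessors are defined with positive top components, and that $J_{t-1}<1$. Abbreviate

$$m=m_t,\qquad n=n_{t-1},\qquad\Lambda=1/\beta=3+\delta,$$

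so that $\delta\ge3\gamma$. Put $P=\|x_{t-1}-nCy_{t-1}\|_*$ and $Q=\|mC^\top x_t-y_{t-1}\|_*$. By (10),

$$P^2+n^2=1+\|q_{t-1}\|_*^2,\qquad Q^2+m^2=1+\|p_t\|_*^2.$$

Thus $m^2,n^2,Q^2\le1+J_{t-1}<2$, and

$$g:=3-m^2-n^2=P^2+Q^2+1-J_{t-1}>0. \tag{11}$$

**Step 1: the update of $y$.** By (7), $s_tb_t=a_t(1-\beta m)>0$. So $y_t$ is defined, $b_t>0$, and

$$(1-\beta m)w_t=C^\top u_t-\beta m\,w_{t-1}.$$

Let $\omega=b_{t-1}/b_t=mn_t$, so that $d_t=\omega y_t-y_{t-1}$. The last display gives

$$q_t=\beta d_t,\qquad\|d_t\|_*=\frac Q{1-\beta m},\qquad mC^\top x_t=(1-\beta m)\omega y_t+\beta m\,y_{t-1}. \tag{12}$$

Put $D=\|d_t\|^2$. Take squared norms in the third relation and use $\|C^\top x_t\|\le1$:

$$m^2\ge(1-\beta m)\omega^2+\beta m-\beta m(1-\beta m)D.$$

Let $\bar\omega=(\Lambda-1)m/(\Lambda-m)$. Since $(\Lambda m-1)(\Lambda-m)=(\Lambda-1)^2m-\Lambda(m-1)^2$, we obtain

$$\omega^2\le\frac{m(\Lambda m-1)}{\Lambda-m}+\beta mD\le\bar\omega^2+\beta mD.$$

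Therefore

$$\omega\le\bar\omega+\frac{\beta mD}{2\bar\omega}\le\bar\omega+\frac{(1-\beta m)D}4. \tag{13}$$

**Step 2: the update of $x$.** We have $\|q_t\|_*=Q/(\Lambda-m)<1$, so (10) gives $n_t^2\le2$. By (11), $mn\le3/2$. Hence $n\omega\le\frac32\sqrt2<3$, and

$$r_{t+1}a_{t+1}=b_t(1-\beta n\omega)>0.$$

So $x_{t+1}$ is defined and $a_{t+1}>0$. Rearranging (7) gives

$$(\Lambda-n\omega)p_{t+1}=a_{t-1}(Cw_t-u_{t-1})=(nCy_{t-1}-x_{t-1})+nCd_t.$$

Let $f_0=\min\{1,\|p_{t+1}\|_*\}$. By (9),

$$\Lambda f_0\le P+n\Big(\sqrt{\|d_t\|_*^2-D}+\omega f_0\Big). \tag{14}$$

**Step 3: reduction to Lemma A.1.** Define $h=\frac13\sqrt{\|d_t\|_*^2-D/4}$. If $d_t\ne0$, then (12) and $Q\le3/2$ give

$$3h-\sqrt{\|d_t\|_*^2-D}\ge\frac{3D}{8\|d_t\|_*}\ge\frac{(1-\beta m)D}4.$$

The outer inequality is trivial when $d_t=0$. Combining it with (13), (14) and $f_0\le1$ yields

$$\Lambda f_0\le P+n(3h+\bar\omega f_0).$$

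For $z=2m/(3-m)$,

$$\bar\omega-z=\frac{\delta m(1-m)}{(\Lambda-m)(3-m)}\le\frac\delta{16}.$$

So $(3-nz+\delta/2)f_0\le P+3nh$. It follows that $f=(1+\delta/6)f_0$ satisfies the hypothesis of Lemma A.1, and hence

$$g(f^2+h^2)\le P^2+(3-m)^2h^2.$$

Let $\bar h=Q/(3-m)$. By (12), $3\bar h\ge\|d_t\|_*$, so $\bar h^2-h^2\ge D/36$. Also

$$(3-m)^2-g=2m^2-6m+6+n^2\ge\tfrac32\ge\tfrac g2.$$

Replacing $h$ by $\bar h$ and using (11), we conclude that

$$f^2+\bar h^2+\frac D{72}\le\frac{P^2+Q^2}g=1-\frac{1-J_{t-1}}g<1. \tag{15}$$

**Step 4: decrease of the potential.** By (15), $f_0<1$, so $f_0=\|p_{t+1}\|_*$. Moreover $\bar h\ge(1+\delta/3)\|q_t\|_*$. Thus $f^2+\bar h^2\ge(1+\gamma)J_t$. This proves $J_t<1$, which closes the induction. It also gives

$$\frac{1-J_{t-1}}g\le1-J_t-\gamma J_t-\frac D{72}\le(1-J_t)\,e^{-\gamma J_t-D/72}.$$

Since $a_{t-1}/a_t=mn$,

$$H_t-H_{t-1}\le\log(m^2n^2g)-\gamma J_t-D/72.$$

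Finally,

$$\log(m^2n^2g)\le2(m-1)+2(n-1)+(g-1)=-(m-1)^2-(n-1)^2.\qquad\square$$

### B Proof of Lemma 3.4

Write $H=H_{t_0}$, $\hat s_t=s_t+\beta-1$, $\hat r_t=r_t+\beta-1$ and $\ell_t=1-\|C^\top x_t\|^2\ge0$. Define

$$\varepsilon_t=\max_{|i-t|\le2}\big(|m_i-1|+|n_{i-1}-1|+\|d_i\|\big).$$

All sums below run over $t_0+3\le t\le T$, and the bounds are uniform in $T$. Lemma 3.3 gives $\varepsilon_t=O(1)$ and $\sum\varepsilon_t^2=O(H)$.

By (8), for $t\ge t_0$ we have $a_t,b_t\in[e^{-H/2},1]$. Since $m_{t+1},n_t\le\sqrt2$, each of $|m_{t+1}-1|$, $|n_t-1|$ and $\ell_t$ is $O(H)$. Shifting an index by one in a sum of such terms therefore costs $O(H)$.

Taking top components in (7) gives

$$s_t=n_t(1-\beta m_t),\qquad r_{t+1}=m_{t+1}(1-\beta n_{t-1}m_tn_t).$$

Hence $\hat s_t$ and $\hat r_{t+1}$ are $O(\varepsilon_t)$. Expand both to first order and sum:

$$\sum(\hat s_t+\hat r_{t+1})=(1-3\beta)\sum(m_t+n_t-2)+O(H)\ge-O(H). \tag{16}$$

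The inequality holds because $m_t+n_t-2\ge\log(m_tn_t)=\log(b_{t-1}/b_t)$, which telescopes.

Taking norms in (7) gives

$$2\hat s_t+\hat s_t^2=\beta s_t\|y_t-y_{t-1}\|^2-\ell_t,\qquad2\hat r_{t+1}\le\beta r_{t+1}\|x_{t+1}-x_{t-1}\|^2.$$

Since $d_t=m_tn_ty_t-y_{t-1}$, we have $\|y_t-y_{t-1}\|\le2\|d_t\|$. So

$$2\hat s_t=-\ell_t+O(\varepsilon_t^2). \tag{17}$$

The same identity at times $t\pm1$ gives $\ell_{t\pm1}=O(\varepsilon_t)$.

For $i=t\pm1$, we have $C^\top x_i=n_iy_i-\beta d_i=y_t+O(\varepsilon_t)$. Splitting $I=CC^\top+(I-CC^\top)$ therefore yields

$$\|x_{t+1}-x_{t-1}\|^2\le O(\varepsilon_t^2)+2\ell_{t+1}+2\ell_{t-1}.$$

As $\beta r_{t+1}\le\frac29+O(\varepsilon_t)$, it follows that

$$2\hat r_{t+1}\le\tfrac49(\ell_{t-1}+\ell_{t+1})+O(\varepsilon_t^2). \tag{18}$$

Combining (16), (17) and (18) gives $\frac19\sum\ell_t=O(H)$. Then (17) bounds $\sum|\hat s_t|$ by $O(H)$. Inequality (18) does the same for the positive parts of $\hat r_{t+1}$, and (16) then bounds the negative parts. □

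### C Proof of Lemma 3.5

Keep $H$, $\hat r_t$ and $\hat s_t$ from Section B. Let $L=I-C^\top C$, $S_t^2=1-b_t^2$ and $\bar J_t=\sum_{i=t-2}^{t+1}J_i$. The gap enters only through

$$\|w_t\|_*\le\frac{S_t}{b_t\sqrt\rho}. \tag{19}$$

Lemma 3.3 also gives $b_{t-1}\le2b_t$ and $\|d_t\|\le\|d_t\|_*\le4\sqrt{J_t}$.

Eliminating $x$ from (7) gives, for $t\ge2$,

$$C^\top Cy_t=r_{t+1}s_{t+1}y_{t+1}+\beta r_{t+1}y_t+\beta s_{t-1}y_{t-1}+\beta^2y_{t-2}.$$

Equivalently, $-9Ly_t=\sum_{i=-2}^1c_{t,i}\,y_{t+i}$, where

$$(c_{t,1},c_{t,0},c_{t,-1},c_{t,-2})=(4,-7,2,1)+O(\nu_t),\qquad\nu_t=\gamma+|\hat r_{t+1}|+|\hat s_{t+1}|+|\hat s_{t-1}|.$$

The top component of this relation is $\sum_ic_{t,i}b_{t+i}=0$. Introduce the Wronskians

$$[i,j]=b_iy_j-b_jy_i=b_ib_j(w_j-w_i).$$

Then for every $j$,

$$-9b_jLy_t=\sum_{i=-2}^1c_{t,i}\,[j,t+i]. \tag{20}$$

From now on let $t\ge t_0+5$. For $t-3\le i<j\le t+1$,

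$$\|[i,j]\|_*\le b_j\sum_{l=i+1}^j\frac{b_i}{b_{l-1}}\|d_l\|_*=O\big(b_j\bar J_t^{1/2}\big). \tag{21}$$

Put $V_t=[t-1,t]$ and $W_t=16V_t+8V_{t-1}+V_{t-2}$. Take four times (20) with $j=t$, and add (20) at time $t-1$ with $j=t-2$. The leading terms in $[t-2,t]$ cancel, and the remaining leading terms are

$$16V_{t+1}-8V_t-7V_{t-1}-V_{t-2}=W_{t+1}-W_t.$$

By (21), we obtain

$$W_{t+1}-W_t=-36\,b_tLy_t-9\,b_{t-2}Ly_{t-1}+Z_t,\qquad\|Z_t\|_*=O\big((\nu_t+\nu_{t-1})\,b_{t+1}\bar J_t^{1/2}\big).$$

Now let $I_t=W_t^\top L^\dagger w_t$. By (8), (19) and (21), $|I_t|=O(H/\sqrt\rho)$. Its increment is

$$I_{t+1}-I_t=(W_{t+1}-W_t)^\top L^\dagger w_{t+1}+W_t^\top L^\dagger d_{t+1}/b_t,$$

and the last term is $O(\bar J_t)$ by (21). Since $LL^\dagger$ is the projection onto $\bar v^\perp$,

$$b_t\,y_t^\top LL^\dagger w_{t+1}\ge S_t^2-S_t\|d_{t+1}\|\ge\tfrac12S_t^2-O(\bar J_t),$$

$$b_{t-2}\,y_{t-1}^\top LL^\dagger w_{t+1}\ge\frac{b_{t-2}}{b_{t-1}}\Big(S_{t-1}^2-S_{t-1}\big(\|d_t\|+2\|d_{t+1}\|\big)\Big)\ge-O(\bar J_t).$$

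Using (19) for the term containing $Z_t$, we conclude that

$$18S_t^2\le I_t-I_{t+1}+O(\bar J_t)+O\big((\nu_t+\nu_{t-1})\,\bar J_t^{1/2}S_{t+1}/\sqrt\rho\big).$$

Sum this over $t_0+5\le t\le T$. The terms on the right contribute as follows.

- The telescoping terms give $O(H/\sqrt\rho)$.
- Lemma 3.3 gives $\sum\bar J_t=O(H/\gamma)$.
- The part of the last term proportional to $\gamma$ is at most $S_{t+1}^2+O(\gamma^2\bar J_t/\rho)$. The first summand is absorbed on the left, up to $S_{T+1}^2\le H$. The second sums to $O(\gamma H/\rho)$.
- The rest of the last term sums to $O(H/\sqrt\rho)$, by Lemma 3.4 and $\bar J_t^{1/2}S_{t+1}\le2$.

Each of the five omitted terms $S_t^2$ is at most $H$. Since $1\le\rho^{-1/2}\le\tau$, letting $T\to\infty$ gives $\sum_{t\ge t_0}S_t^2=O(\tau H)$. □
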